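\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Sab}{\mathcal S_{a,b}}
\newcommand{\Sao}{\mathcal S_{a,0}}
\newcommand{\Qbf}{\mathbf Q}
\newcommand{\Lbf}{\mathbf L_p}
\newcommand{\ebf}{\mathbf e}
\newcommand{\im}{\mathrm i}
\newcommand{\herm}{\mathsf H}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dn}[1]{\lVert#1\rVert_{\dagger}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Random Coordinate Descent in Open Multi-Agent Systems: Exact Step-Size Threshold and Sharp Tracking Error}
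\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random coordinate descent algorithm for separable resource allocation when agents are replaced at random times and the costs of the newcomers may be chosen adversarially. The costs are smooth and strongly convex, with minimizers in a given ball. The known bound on the steady-state mean-square error is quadratic in the number of replacements per update, and it requires a step-size limited by the spectral ratio of the network. We improve this result in two respects. First, we prove a bound that is linear in the number of replacements per update and then saturates, and that is approached at the rate of the closed system. For homogeneous agents and zero budget, it is optimal up to a constant on well-connected networks, and on every network when the costs are sufficiently ill-conditioned. Second, we determine which step-sizes are safe. On every connected network and in every dimension at least two, the threshold for mean-square stability under all condition numbers and replacement rates is exactly $2/(\beta\Lambda)$, where $\beta$ is the smoothness constant and $\Lambda$ is the largest eigenvalue of a Laplacian weighted by leverage scores. Replacements can therefore make the algorithm diverge at its standard step-size, even if they never move the minimizer.
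\end{abstract}

\begin{IEEEkeywords}
Open multi-agent systems, distributed optimization, coordinate descent, stability, effective resistance.
\end{IEEEkeywords}

\section{Introduction}
In a resource allocation problem, $n\ge2$ agents share a budget $b\in\R^d$ so as to minimize the sum of their private costs $f_i:\R^d\to\R$:
\begin{equation}\label{eq:problem}
\min_{x\in\R^{nd}} f(x)=\sum_{i=1}^n f_i(x_i)
\quad\text{subject to}\quad \sum_{i=1}^n a_ix_i=b,
\end{equation}
with given weights $a_i>0$. Dispatching power among generators is a typical instance. Over a network, \eqref{eq:problem} can be solved by letting neighbors trade resources according to their marginal costs \cite{xiao2006}. The \emph{Random Coordinate Descent} (RCD) algorithm \cite{necoara2013,necoara2017} performs one such trade per iteration, along a random edge. For fixed strongly convex and $\beta$-smooth costs, it converges linearly with the step-size $1/\beta$ on every connected graph.

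In an \emph{open} system, agents leave during the computation and are succeeded by others with different costs. The algorithm can then only follow a moving solution. This raises two questions: which step-sizes keep the error bounded, and how large is the error that remains?

\subsection{Optimization in open multi-agent systems}
Gossip under arrivals and departures was analyzed in \cite{hendrickx2017}. For consensus optimization, Hendrickx and Rabbat \cite{hendrickx2020} introduced the model in which all local minimizers lie in a ball, and showed that decentralized gradient descent stays bounded however often the costs change. Dual averaging was treated in \cite{hsieh2021}. The operator framework of \cite{deplano2025} gives a tracking radius proportional to the drift of the solution, hence a squared error that is quadratic in that drift.

For resource allocation, the RCD algorithm with replacements was first studied on complete graphs \cite{monnoyer2021}. A bound linear in the replacement rate appears in \cite{vizuete2022}. It concerns the time-averaged regret of scalar agents on a complete graph, with a common local minimizer and a reinitialization at each arrival. The recent work \cite{doan2026} considers a different algorithm, for quadratic costs coupled across time.

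\subsection{Closest result and contribution}
To our knowledge, the strongest guarantee for general graphs, weights and dimensions is due to Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca \cite[Thm.~1 and Cor.~3]{source}, whose model and error metric we adopt. Let $\alpha$ be the strong convexity constant and $h$ the step-size. Let $\lambda_2\le\lambda_n$ be the extreme nonzero eigenvalues of the scaled Laplacian, and $\rho_R$ the mean number of replacements per update. Then
\[
\nu:=\frac{\rho_R}{h\alpha\lambda_2}
\]
counts the replacements during one relaxation time of the algorithm. For $h\le\frac{\lambda_2}{\lambda_n}\frac{2}{\alpha+\beta}$, the result of \cite{source} bounds the asymptotic mean-square error by a multiple of $\nu+\nu^2$. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} removes the term $\nu^2$ and caps the error at a level independent of $\rho_R$. It also replaces $\lambda_n/\lambda_2$ in the step-size condition by a parameter $\Lambda$ that is never larger, and that can be smaller by a factor of order $n^2$.
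\item Corollary~\ref{cor:range} and Theorem~\ref{thm:unstable} show that $2/(\beta\Lambda)$ is the exact threshold for stability under all condition numbers and replacement rates, on every network, when $d\ge2$. Scalar problems behave differently (Proposition~\ref{prop:scalar}).
\item Theorem~\ref{thm:lower} provides matching lower bounds on the asymptotic error.
\end{itemize}
For the upper bound, we compare the estimate with a single point throughout a time window, a familiar device in non-stationary optimization \cite{besbes2015}. The key step is to choose that point so that the perturbations of distinct agents are orthogonal. For instability, we show that replacements can rotate the error into any direction almost without reducing it.

Section~\ref{sec:statement} sets up the model. Sections~\ref{sec:repl} and~\ref{sec:closed} treat replacements and updates separately, and Section~\ref{sec:open} combines them. Section~\ref{sec:tight} states the converse results, whose proofs are in the Appendix.

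\section{Problem statement}\label{sec:statement}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_1$ for the 1-norm, $\ebf_i$ for the canonical basis of $\R^n$, and $\mathbf 1$ for the all-ones vector. The symbols $\otimes$, $\preceq$ and $\dagger$ denote the Kronecker product, the semidefinite order and the pseudoinverse.

\subsection{Resource allocation problem}
The feasible set of \eqref{eq:problem} is $\Sab:=\{x:\sum_ia_ix_i=b\}$. Differences of feasible points lie in the subspace $\Sao$.

\begin{assumption}\label{ass:costs}
Every local cost is \emph{admissible}: it is $\alpha$-strongly convex, its gradient is $\beta$-Lipschitz, and its unconstrained minimizer $\bar x_i$ satisfies $\norm{\bar x_i}\le c$.
\end{assumption}

We let $\kappa:=\beta/\alpha$. The solution $x^*$ of \eqref{eq:problem} is the only feasible point at which $\nabla f(x^*)=a\otimes\lambda^*$ for some $\lambda^*\in\R^d$. We use smoothness and strong convexity in the following standard form.

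\begin{lemma}\label{lem:secant}
If $\varphi$ is $\alpha$-strongly convex and $\beta$-smooth, then for all $x,y$ there is a symmetric $H$ with $\alpha I\preceq H\preceq\beta I$ and $\nabla\varphi(x)-\nabla\varphi(y)=H(x-y)$.
\end{lemma}
\begin{proof}
Let $g=\nabla\varphi(x)-\nabla\varphi(y)$ and $\delta=x-y$. By \cite[Thm.~2.1.12]{nesterov2018}, $(\alpha+\beta)\ip{g}{\delta}\ge\norm g^2+\alpha\beta\norm\delta^2$, that is, $\norm{g-\frac{\alpha+\beta}2\delta}\le\frac{\beta-\alpha}2\norm\delta$. Hence $g-\frac{\alpha+\beta}2\delta=tP\delta$ for some $t\in[0,\frac{\beta-\alpha}2]$ and some symmetric orthogonal $P$. Take $H=\frac{\alpha+\beta}2I+tP$.
\end{proof}

\subsection{Network description and open system}
The agents are the nodes of a connected undirected graph $(\Vcal,\Ecal)$, with each edge counted once. The system is driven by i.i.d.\ events $\xi_0,\xi_1,\dots$, where $\xi_k$ turns the estimate $x^k$ and the cost $f^k$ into $x^{k+1}$ and $f^{k+1}$. An event is
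\begin{itemize}
\item an update along the edge $(i,j)$, with probability $p_Up_{ij}$, or
\item a replacement of agent $i$, with probability $p_Rq_i$.
\end{itemize}
Here $p_U=1-p_R>0$, the $p_{ij}>0$ sum to one, and the $q_i\ge0$ sum to one. We set $\rho_R:=p_R/p_U$.

A replacement leaves the estimate unchanged and gives agent $i$ a new admissible cost. This cost is selected by a \emph{replacement rule}, which is an arbitrary function of $\xi_0,\dots,\xi_k$ and may thus depend on the current estimate. Randomized rules are covered by conditioning on their independent source of randomness. The point $x^0\in\Sab$ and the cost $f^0$ are deterministic, and $x^{*,k}$ denotes the minimizer of $f^k$ on $\Sab$.

The \emph{schedule} of a sequence of events records which of them are updates and which agent is replaced in each of the others. It does not record the edges of the updates.

\subsection{Random Coordinate Descent (RCD) algorithm}
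Let $u_{ij}:=(a_j\ebf_i-a_i\ebf_j)/(a_i^2+a_j^2)^{1/2}$, $Q^{ij}:=u_{ij}u_{ij}^\top$ and $\Qbf^{ij}:=Q^{ij}\otimes I_d$. The update along $(i,j)$ with step-size $h>0$ is
\begin{equation}\label{eq:rcd}
x^+=x-h\Qbf^{ij}\nabla f(x).
\end{equation}
Since $Q^{ij}a=0$, it preserves feasibility, fixes $x^*$, and is unaffected if a vector $a\otimes\lambda^*$ is subtracted from the gradient.

The scaled Laplacian $L_p:=\sum_{(i,j)\in\Ecal}p_{ij}Q^{ij}$ has trace one, and its kernel is spanned by $a$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$. With $\Lbf:=L_p\otimes I_d$, errors are measured as in \cite{source} by $\dn\delta^2:=\delta^\top\Lbf^\dagger\delta$, a norm on $\Sao$ that also appears in \cite{necoara2017}. It satisfies
\begin{equation}\label{eq:equiv}
\lambda_2\dn\delta^2\le\norm\delta^2\le\lambda_n\dn\delta^2,\qquad\delta\in\Sao.
\end{equation}

\section{Effect of replacements}\label{sec:repl}
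Adding the displacements of the minimizer caused by $m$ successive replacements gives a squared distance of order $m^2$. We handle all $m$ replacements together and obtain the order $m$. Define
\begin{gather*}
r_i:=c+\frac{a_i}{\norm a^2}\big(\norm b+c\norm a_1\big),\qquad r^2:=\sum_iq_ir_i^2,\\
D:=\sqrt n\,c+\norm b/\norm a.
\end{gather*}

\begin{proposition}\label{prop:repl}
Let $\Wcal\subseteq\Vcal$ and fix admissible costs $f_i$ for $i\notin\Wcal$. There are $z\in\Sab$ and $\lambda^*\in\R^d$ such that, for every choice of admissible costs $f_i$ with $i\in\Wcal$,
\[
\norm{\nabla f(z)-a\otimes\lambda^*}^2\le\beta^2\sum_{i\in\Wcal}r_i^2.
\]
\end{proposition}
\begin{proof}
Let $z$ and $\lambda^*$ be the solution and the multiplier of the auxiliary problem in which each agent of $\Wcal$ has the cost $\frac\beta2\norm{\cdot}^2$. All costs of that problem are admissible, and we denote their minimizers by $\tilde x_i$.

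We bound $\lambda^*$ as in \cite[Lemma~2]{source}. Lemma~\ref{lem:secant} gives $a_i^2\norm{\lambda^*}^2\le\beta\ip{a_i\lambda^*}{z_i-\tilde x_i}$ for each $i$. Summing over $i$ and using $\sum_ia_iz_i=b$ yields
\[
\norm{\lambda^*}\le\beta\big(\norm b+c\norm a_1\big)/\norm a^2.
\]
For $i\in\Wcal$ we have $\beta z_i=a_i\lambda^*$, so that $\norm{z_i}\le r_i-c$. For any admissible $f_i$, write $\nabla f_i(z_i)=H_i(z_i-\bar x_i)$ by Lemma~\ref{lem:secant}. Then
\[
\norm{\nabla f_i(z_i)-a_i\lambda^*}=\norm{(H_i-\beta I)z_i-H_i\bar x_i}\le\beta r_i.
\]
For $i\notin\Wcal$, the block $\nabla f_i(z_i)-a_i\lambda^*$ is zero.
\end{proof}

The auxiliary costs are given the largest curvature so that $z_i$ is small on $\Wcal$. A block of the actual minimizer can be about $\kappa$ times larger.

\section{Linear convergence of RCD in closed system}\label{sec:closed}
In this section the cost is fixed, and expectations refer to the choice of one edge.

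\subsection{The parameter $\Lambda$}
The \emph{leverage score} of an edge is $\ell_{ij}:=p_{ij}u_{ij}^\top L_p^\dagger u_{ij}$. For $a=\mathbf 1$, it is the conductance of the edge times its effective resistance \cite{spielman2011}. We define
\begin{equation}\label{eq:Lambda}
K:=\sum_{(i,j)\in\Ecal}\ell_{ij}Q^{ij},\qquad\Lambda:=\lambda_{\max}(K).
\end{equation}

\begin{lemma}\label{lem:Lambda}
We have $\ell_{ij}\le1$ and
\[
1\le\Lambda\le\min\Big\{\frac{\lambda_n}{\lambda_2},\ \max_i\sum_{j:(i,j)\in\Ecal}\ell_{ij},\ 2\max_iK_{ii}\Big\}.
\]
\end{lemma}
\begin{proof}
Evaluating $p_{ij}Q^{ij}\preceq L_p$ at $L_p^\dagger u_{ij}$ gives $\ell_{ij}\le1$. Since $Ka=0$ and $\operatorname{tr}K=\operatorname{tr}(L_p^\dagger L_p)=n-1$, we get $\Lambda\ge1$. The three upper bounds follow respectively from $\ell_{ij}\le p_{ij}/\lambda_2$, from $Q^{ij}\preceq\ebf_i\ebf_i^\top+\ebf_j\ebf_j^\top$, and from $Q^{ij}\preceq2\operatorname{diag}(Q^{ij})$.
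\end{proof}

\begin{remark}
Effective resistances enter the analysis of edge-based methods in \cite{hendrikx2019}. They are also used in \cite[Sec.~IV-C]{source} for $a=\mathbf 1$ and $p_{ij}=p$, where the argument amounts to $\Lambda\le\lambda_n/p$. The statement there has $\lambda_n/(2p)$ instead. However, the conductances of $L_p$ are $p/2$, and two agents with costs $\frac\beta2x^2$ show that the factor two must be removed. Table~\ref{tab} compares the three quantities.
\end{remark}

\begin{table}[h]
\caption{Network parameters for $a=\mathbf 1$ and uniform probabilities}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Graph & $\Lambda$ & $\lambda_n/\lambda_2$ & $\lambda_n/p$\\\hline
Complete & $1$ & $1$ & $n/2$\\
Ring & $\le2$ & $\Theta(n^2)$ & $\le2$\\
Two equal cliques joined by an edge & $\le3$ & $\Theta(n^2)$ & $\Theta(n)$\\
Star ($n\ge3$) & $n/2$ & $n$ & $n/2$\\\hline
\end{tabular}
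\end{table}

\subsection{Contraction of an iteration}
Let $\delta\in\Sao$ and $g\in\R^{nd}$. Since $\Lbf\Lbf^\dagger\delta=\delta$ and $p_{ij}Q^{ij}L_p^\dagger Q^{ij}=\ell_{ij}Q^{ij}$, expanding the square gives the identity
\begin{equation}\label{eq:identity}
\E\dn{\delta-h\Qbf^{ij}g}^2=\dn\delta^2-2h\ip g\delta+h^2g^\top(K\otimes I_d)g.
\end{equation}
With $s:=h\Lambda$, it follows that
\begin{equation}\label{eq:transfer}
\E\dn{\delta-h\Qbf^{ij}g}^2\le\dn\delta^2+\frac{\norm{\delta-sg}^2-\norm\delta^2}{\Lambda}.
\end{equation}
An RCD update is thus controlled by an ordinary gradient step of size $s$. In the rest of this section we assume
\begin{equation}\label{eq:step}
0<h\le\frac1\Lambda\,\frac2{\alpha+\beta},
\end{equation}
so that $|1-t|\le1-s\alpha$ for all $t\in[s\alpha,s\beta]$. We set
\[
\mu:=h\alpha\lambda_2\in(0,1],\qquad\tau:=\max\Big\{1,\frac{s\beta}{2-s\beta}\Big\}.
\]
Observe that $\tau=1$ for $h\le1/(\beta\Lambda)$, and that $\tau\le\kappa$ under \eqref{eq:step}.

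\begin{proposition}\label{prop:contract}
If $x,y\in\Sab$ are updated with the same cost and the same random edge, then
\[
\E\dn{x^+-y^+}^2\le\big(1-\mu(2-h\alpha\Lambda)\big)\dn{x-y}^2.
\]
\end{proposition}
\begin{proof}
Take $\delta=x-y$ and $g=\nabla f(x)-\nabla f(y)$. By Lemma~\ref{lem:secant}, $\norm{\delta-sg}\le(1-s\alpha)\norm\delta$. The last term of \eqref{eq:transfer} is therefore at most $-h\alpha(2-s\alpha)\norm\delta^2$, and \eqref{eq:equiv} concludes.
\end{proof}

\subsection{Attraction towards a common point}
We next look for points that attract the estimate under many different costs.

\begin{definition}
A point $z\in\Sab$ is a \emph{$B$-anchor} of $f$ if, for all $x\in\Sab$,
\begin{equation}\label{eq:anchor}
\E\dn{x^+-z}^2\le\dn{x-z}^2-h\alpha\big(\norm{x-z}^2-B\big).
\end{equation}
\end{definition}

Taking $x=x^*$ in \eqref{eq:anchor} gives $\norm{x^*-z}^2\le B$. By \eqref{eq:equiv}, every $B$-anchor thus satisfies
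\begin{align}
\dn{x^*-z}^2&\le B/\lambda_2,\label{eq:near}\\
\E\dn{x^+-z}^2&\le(1-\mu)\dn{x-z}^2+\mu B/\lambda_2.\label{eq:drift}
\end{align}

\begin{proposition}\label{prop:anchor}
Let all the $f_i$ be admissible.
\begin{enumerate}
\item[(a)] If $z\in\Sab$ and $\nabla f(z)=a\otimes\lambda^*+w$, then $z$ is a $B$-anchor of $f$ for every $B\ge\norm w^2/\alpha^2$.
\item[(b)] The point $z=a\otimes b/\norm a^2$ is a $\tau\kappa D^2$-anchor of $f$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\delta=x-z$. By \eqref{eq:transfer}, it suffices to show that
\begin{equation}\label{eq:goal}
\norm{\delta-sg}^2\le(1-s\alpha)\norm\delta^2+s\alpha B
\end{equation}
for some $g$ of the form $\nabla f(x)-a\otimes\lambda^*$.

(a) Lemma~\ref{lem:secant} gives $g=H\delta+w$, so that $\norm{\delta-sg}\le(1-s\alpha)\norm\delta+s\alpha\sqrt B$. Convexity of the square yields \eqref{eq:goal}.

(b) Take $g=\nabla f(x)=H(\delta+v)$, where $v=z-\bar x$ satisfies $\norm v\le D$. Work in an orthonormal eigenbasis of $H$, and let $t\in[s\alpha,s\beta]$ be the $l$-th eigenvalue of $sH$. The $l$-th coordinate of $\delta-sg$ is $(1-t)\delta_l-tv_l$. By convexity, its square is at most
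\[
|1-t|\,\delta_l^2+\frac{t^2}{1-|1-t|}\,v_l^2\le(1-s\alpha)\delta_l^2+s\beta\tau v_l^2,
\]
where we used $t/(1-|1-t|)=\max\{1,t/(2-t)\}\le\tau$. Summing over $l$ gives \eqref{eq:goal} with $B=\tau\kappa D^2$.
\end{proof}

\section{Convergence of RCD in open system}\label{sec:open}
We now state the main upper bound. Recall that $\nu=\rho_R/\mu$, and let $M^2:=\min\{\kappa^2r^2,\tau\kappa D^2\}$.

\begin{theorem}\label{thm:main}
Let $h$ satisfy \eqref{eq:step}. For every replacement rule and every $k\ge0$,
\begin{equation}\label{eq:main}
\sqrt{\E\dn{x^k-x^{*,k}}^2}\le A^{k/2}\dn{x^0-x^{*,0}}+\sqrt\Gamma,
\end{equation}
where
\begin{align}
A&:=1-p_Uh\alpha\lambda_2(2-h\alpha\Lambda),\\
\Gamma&:=\frac1{\lambda_2}\min\big\{31\,\nu M^2,\ 4\tau\kappa D^2\big\}.\label{eq:Gamma}
\end{align}
\end{theorem}
\begin{proof}
Let $y^k$ start from $y^0=x^{*,0}$ and evolve with the same events and the same costs $f^k$ as $x^k$. Replacements do not change $x^k-y^k$, so Proposition~\ref{prop:contract} gives $\E\dn{x^k-y^k}^2\le A^k\dn{x^0-x^{*,0}}^2$. Put $C_k:=\dn{y^k-x^{*,k}}^2$ and $\varepsilon_k:=(\E C_k)^{1/2}$, so that $\varepsilon_0=0$. By Minkowski's inequality, it remains to prove $\varepsilon_k^2\le\Gamma$.

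Fix $k\ge0$ and $N\ge1$. Denote by $\E'$ the expectation conditional on $\xi_0,\dots,\xi_{k-1}$ and on the schedule of the window $\xi_k,\dots,\xi_{k+N-1}$. Let $T$ be the number of updates in the window, $\Wcal$ the set of agents replaced in it, and
\[
B:=\min\Big\{\kappa^2\sum_{i\in\Wcal}r_i^2,\ \tau\kappa D^2\Big\},\qquad\bar B:=B/\lambda_2.
\]
The agents outside $\Wcal$ keep their costs $f_i^k$ throughout the window. By Propositions~\ref{prop:repl} and~\ref{prop:anchor}, one point $z$ is therefore a $B$-anchor of all of $f^k,\dots,f^{k+N}$. This point depends only on $f^k$ and $\Wcal$, so it is fixed by the conditioning, even though the costs of the newcomers need not be.

Under the conditioning, each edge selected in the window still has the law $(p_{ij})$. It is independent of the earlier edges, and hence of the current estimate and cost. We may thus iterate \eqref{eq:drift}. With $\phi:=(1-\mu)^T\le1$, and using \eqref{eq:near} for $f^k$, we obtain
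\begin{align*}
\E'\dn{y^{k+N}-z}^2&\le\phi\big(\sqrt{C_k}+\sqrt{\bar B}\big)^2+(1-\phi)\bar B\\
&\le\big(\sqrt{\phi C_k}+\sqrt{\bar B}\big)^2.
\end{align*}
Using \eqref{eq:near} for $f^{k+N}$ then gives
\[
(\E'C_{k+N})^{1/2}\le\sqrt{\phi C_k}+2\sqrt{\bar B}.
\]
The schedule is independent of $C_k$, and $\E\phi=(1-p_U\mu)^N$. Moreover, $\E\sum_{i\in\Wcal}r_i^2\le Np_Rr^2$, and $B=0$ unless $\Wcal\ne\emptyset$, which has probability at most $Np_R$. Hence $\E B\le\min\{Np_RM^2,\tau\kappa D^2\}$, and Minkowski's inequality yields
\begin{multline}\label{eq:window}
\varepsilon_{k+N}\le(1-p_U\mu)^{N/2}\varepsilon_k\\
+2\big(\min\{Np_RM^2,\tau\kappa D^2\}/\lambda_2\big)^{1/2}.
\end{multline}

Taking $k=0$ in \eqref{eq:window} shows that $\varepsilon_N^2\le4\tau\kappa D^2/\lambda_2$ for all $N$. For the other bound, let $N_0:=\lceil2/(p_U\mu)\rceil\le3/(p_U\mu)$. Then $(1-p_U\mu)^{N_0/2}\le e^{-1}$ and $N_0p_R\le3\nu$. Split the first $k$ events into one initial window of length at most $N_0$, followed by windows of length $N_0$. Applying \eqref{eq:window} to each and summing the geometric series gives
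\[
\varepsilon_k^2\le\frac{12}{(1-e^{-1})^2}\,\frac{\nu M^2}{\lambda_2}\le\frac{31\,\nu M^2}{\lambda_2}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:range}
For every $0<h<2/(\beta\Lambda)$, Theorem~\ref{thm:main} holds with $\alpha$ replaced throughout by $\alpha_h:=\min\{\alpha,\frac2{h\Lambda}-\beta\}$. In particular, the mean-square error is bounded uniformly in $k$, in $\rho_R$ and in the replacement rule.
\end{cor}
\begin{proof}
Admissible costs are $\alpha_h$-strongly convex, and \eqref{eq:step} holds with $\alpha_h>0$ in place of $\alpha$.
\end{proof}

\begin{remark}[Comparison of the asymptotic errors]
In \cite{source}, the jump of the minimizer at one replacement is bounded in Euclidean norm by a quantity $\bar M_{n,\kappa}$, and in $\dn\cdot$ by $\bar M_{n,\kappa}/\lambda_2$. By \eqref{eq:equiv}, the latter can be reduced to $\bar M_{n,\kappa}/\sqrt{\lambda_2}$, and we compare with this stronger version. The optimized bound of \cite[Cor.~3]{source} then satisfies $\Gamma_{\eta^*}\ge\nu(\nu+\frac12)\bar M_{n,\kappa}^2/\lambda_2$. When $\tau=1$, the formulas of \cite[Prop.~2]{source} and the inequality $\max_ir_i\ge2c$ give $M\le\bar M_{n,\kappa}$. For a common step-size with $\tau=1$, we thus have
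\[
\Gamma\le\frac{62}{1+2\nu}\,\Gamma_{\eta^*}.
\]
The larger step-sizes allowed by \eqref{eq:step} further divide $\nu$ by $\lambda_n/(\lambda_2\Lambda)$. For small $\nu$, or for large $\tau$, the earlier bound can still be the smaller one. Inserting Proposition~\ref{prop:contract} in its proof extends it to the range \eqref{eq:step}, with $\lambda_2\Lambda$ in place of $\lambda_n$.
\end{remark}

\begin{remark}[Rate]
The constant $A$ is smaller than every rate $A_\eta$ of \cite[Thm.~1]{source} when $p_R>0$, and it does not have to be traded against $\Gamma$. It is also nearly optimal. Let $b=0$, let all costs be $\frac\alpha2\norm\cdot^2$, and let $\Lbf x^0=\lambda_2x^0$. Then $\E x^k=(1-p_U\mu)^kx^0$, so the mean-square error decays no faster than $(1-p_U\mu)^{2k}$. Since $h\alpha\Lambda\le2/(1+\kappa)$, the gap $1-A$ is optimal within a factor $1+1/\kappa$.
\end{remark}

\section{Tightness of the results}\label{sec:tight}

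\subsection{The step-size threshold}
The condition $h<2/(\beta\Lambda)$ comes from one particular Lyapunov function. The next theorem shows that the threshold belongs to the algorithm itself.

\begin{theorem}\label{thm:unstable}
Fix any connected network, any weights $a$, any probabilities $p_{ij}>0$ and $q_i>0$, and any $\beta>0$. Let $d\ge2$ and $b=0$. Suppose that either
\begin{enumerate}
\item[(i)] $h>2/(\beta\Lambda)$ and $\rho_R$ is sufficiently large, or
\item[(ii)] $h\beta\max_iK_{ii}>2$, which holds whenever $h>4/(\beta\Lambda)$, and $\rho_R>0$ is arbitrary.
\end{enumerate}
Then there are $\kappa_0$, $\gamma>1$ and an integer $N\ge1$ with the following property. For every $\kappa\ge\kappa_0$ and every nonzero $x^0\in\Sao$, there are initial costs and a replacement rule, using only admissible quadratics minimized at the origin, such that $x^{*,k}=0$ for all $k$ and
\[
\inf_{j\ge0}\ \gamma^{-j}\,\E\dn{x^{jN}}^2>0.
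\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:steer} and~\ref{app:unstable}.
\end{proof}

Together with Corollary~\ref{cor:range}, this shows that for $d\ge2$ the supremum of the step-sizes that guarantee a bounded mean-square error, for all budgets, condition numbers and replacement rates, is exactly
\[
h_{\mathrm{open}}=\frac2{\beta\Lambda}.
\]
Fixing the replacement rate at any positive value, however small, enlarges this threshold by a factor of at most two. For example, the center of a star with $a=\mathbf 1$ has $K_{ii}=(n-1)/2$. With six or more agents and sufficiently ill-conditioned costs, the standard step-size $1/\beta$ is therefore unsafe at any given positive replacement rate.

The hypothesis $d\ge2$ cannot be dropped.

\begin{proposition}\label{prop:scalar}
Let $d=1$ and assume that $h\beta\max\{a_i^2,a_j^2\}<a_i^2+a_j^2$ on every edge. This holds if $h\le1/\beta$, or if $a=\mathbf 1$ and $h<2/\beta$. Then $\sup_k\E\dn{x^k-x^{*,k}}^2<\infty$ for every network and every replacement rule.
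\end{proposition}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\subsection{The asymptotic error}
For $a=\mathbf 1$, $b=0$ and $h\le1/(\beta\Lambda)$, we have $r=2c$, $D=\sqrt n\,c$ and $\tau=1$. Up to universal constants, $\Gamma$ then equals
\begin{equation}\label{eq:order}
\frac{c^2}{\lambda_2}\min\{\nu\kappa^2,\ \nu n\kappa,\ n\kappa\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $a=\mathbf 1$, $b=0$, $q_i=1/n$, $d\ge2$, $\rho_R>0$ and $h\le1/(\beta\Lambda)$. Set $\omega:=1$ if $\kappa\ge64n$, and $\omega:=(\lambda_2/\lambda_n)^2$ otherwise. On every connected network, there are an initial condition and a replacement rule with admissible quadratic costs such that
\[
\limsup_{k\to\infty}\E\dn{x^k-x^{*,k}}^2\ge c_0\,\omega\,\Gamma,
\]
where $c_0>0$ is a universal constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Expression \eqref{eq:order} is thus the order of the worst-case error, jointly in $n$, $\kappa$, $h$ and $\rho_R$, on complete graphs and on all families with bounded $\lambda_n/\lambda_2$. When $\kappa\ge64n$, the same is true on every network.

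\section{Conclusion}
We have shown that the tracking error of the RCD algorithm grows at most linearly with the replacement rate before saturating. We have also identified $2/(\beta\Lambda)$ as the stability threshold in open systems of dimension at least two, so that a step-size tuned for the closed system can be unsafe.

Several questions remain open. The threshold concerns all condition numbers at once: our proof gives no explicit $\kappa_0$, uses a rule that observes the estimates, and does not decide the endpoint $h=2/(\beta\Lambda)$. The threshold for a fixed $\kappa$, or for rules that ignore the estimates, may be larger. Finally, we have not determined the exact order of the error for heterogeneous weights, or on poorly connected networks with $\kappa<64n$.

\appendices

\section{Rotating the error}\label{app:steer}
Let $d=2$ and $b=0$. For quadratic costs with block-diagonal Hessian $H$, the mean dynamics of \eqref{eq:rcd} in continuous time is $\dot x=-\Lbf Hx$. Let $\mathcal R(x)$ be the closure of the set of points $e^{-\Lbf H^J}\cdots e^{-\Lbf H^1}x$, where $J$ is finite and each $H^j\succeq0$ is block diagonal with $2\times2$ blocks. By continuity, $x'\in\mathcal R(x)$ implies $\mathcal R(x')\subseteq\mathcal R(x)$.

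\begin{lemma}\label{lem:steer}
If $x,x'\in\Sao$ and $\dn x=\dn{x'}$, then $x'\in\mathcal R(x)$.
\end{lemma}

The first step of the proof is the effect by which a sequence of polarizers rotates light with little loss. The second is a known connectivity argument from quantum control; see \cite{altafini2002}, and \cite[Lemma~3]{rankone} for rank-one generators. We include it for completeness.

\begin{proof}
Identify $\R^2$ with $\mathbb C$, so that $\Sao$ becomes $X:=\{x\in\mathbb C^n:a^\top x=0\}$. We write $\herm$ for the conjugate transpose.

\emph{Step 1: rotations at one agent.} For $\operatorname{Re}\zeta>0$, consider the flow $\dot x=-\zeta L_p\ebf_i\ebf_i^\top x$. If $x_i(0)=0$, it is constant. Otherwise $x_i(t)=e^{-\zeta[L_p]_{ii}t}x_i(0)$ never vanishes. The vector $g(t):=\zeta x_i(t)\in\R^2$ then satisfies $\ip{g}{x_i}=\operatorname{Re}\zeta\,\norm{x_i}^2>0$. The real matrix $H_i(t):=gg^\top/\ip g{x_i}$ is thus positive semidefinite and continuous in $t$, and it maps $x_i(t)$ to $g(t)$.

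With the other blocks set to zero, the trajectory solves $\dot x=-\Lbf H(t)x$. Approximating $H(t)$ uniformly by piecewise constant functions shows that $x(1)\in\mathcal R(x(0))$. Since $\mathcal R(x(0))$ is closed, this remains true for purely imaginary $\zeta$.

\emph{Step 2: all rotations.} Write $x=L_p^{1/2}y$ with $y\in X$, so that $\dn x=\norm y$. Let $\mathbb G$ be the set of unitary maps $U$ of $X$ such that $L_p^{1/2}Uy\in\mathcal R(L_p^{1/2}y)$ for all $y\in X$. This set is closed and stable under products. It is a group, because the inverse of a unitary map is a limit of its positive powers. Its Lie algebra $\mathfrak g:=\{Z:e^{tZ}\in\mathbb G\ \forall t\in\R\}$ is a real vector space, invariant under conjugation by $\mathbb G$.

By Step~1, $\im v_iv_i^\herm\in\mathfrak g$ for $v_i:=L_p^{1/2}\ebf_i$. These vectors span $X$, and $v_i^\herm v_j=[L_p]_{ij}\ne0$ on every edge. Number the agents so that each one after the first has an earlier neighbor, and let $X_j$ be the complex span of $v_1,\dots,v_j$. We claim that $\mathfrak g$ contains $\im P$ for every Hermitian $P$ with range in $X_j$. This is true for $j=1$.

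If the claim holds for $j$, then $\mathbb G$ contains every unitary map that fixes $X_j^\perp$ pointwise. Write $v_{j+1}=w+z$ with $0\ne w\in X_j$ and $z\perp X_j$. By conjugation, $\im(w'+z)(w'+z)^\herm\in\mathfrak g$ for all $w'\in X_j$ with $\norm{w'}=\norm w$. Subtracting and adding the elements obtained for $\pm w'$, and using $\im w'w'^\herm\in\mathfrak g$, we find
\[
\im(w'z^\herm+zw'^\herm)\in\mathfrak g,\qquad\im zz^\herm\in\mathfrak g.
\]
The claim for $j+1$ follows by linearity. Hence $\mathbb G$ is the full unitary group of $X$, which acts transitively on spheres.
\end{proof}

\section{Proof of Theorem~\ref{thm:unstable}}\label{app:unstable}
It suffices to treat $d=2$. For $d>2$, choose a plane of $\R^d$ on which the projections of the $x_i^0$ are not all zero, and add the cost $\frac\alpha2\norm\cdot^2$ on its orthogonal complement. The two components then evolve separately.

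We first work with $\alpha=0$, and restore strong convexity in the last step. A \emph{program} is a finite list $H^1,\dots,H^N$ of block-diagonal matrices with $0\preceq H^t\preceq\beta I$. It is run over $N$ events: if the $t$-th event replaces agent $i$, the newcomer receives the cost $\frac12x_i^\top H_i^tx_i$. The system is \emph{idle} when all Hessians are zero.

Start a program from the idle state. Let $\Phi$ be the random matrix mapping the initial estimate to the final one, and let $\mathcal I$ be the event that the system ends idle. The \emph{gain} of the program is the quadratic form
\[
G(x):=\E\big[1_{\mathcal I}\dn{\Phi x}^2\big].
\]
Let $\Sigma:=\{x\in\Sao:\dn x=1\}$.

\emph{Step 1: some program has gain $G^\sharp(x^\sharp)>1$ at some $x^\sharp\in\Sigma$.}
In case (i), let $x^\sharp\in\Sigma$ be an eigenvector of $K\otimes I_2$ for the eigenvalue $\Lambda$. By \eqref{eq:identity}, one update from $x^\sharp$ with Hessian $\beta I$ has mean square
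\[
\theta:=1+h\beta(h\beta\Lambda-2)\norm{x^\sharp}^2>1.
\]
Choose $\epsilon>0$ such that $e^{-\epsilon}(1+\epsilon\theta)>1$, and let $m=\lceil p_U^{-1/2}\rceil$. Take the program made of $m+\lceil\epsilon/p_U\rceil$ copies of $\beta I$ followed by $m$ zeros, and let $p_U\to0$. With probability tending to one, the first $m$ events are all replacements and involve every agent, and the same holds for the last $m$. Independently, the events in between contain no update, or exactly one, with probabilities tending to $e^{-\epsilon}$ and $\epsilon e^{-\epsilon}$. The lower limit of the gain at $x^\sharp$ is thus at least $e^{-\epsilon}(1+\epsilon\theta)$. The gain therefore exceeds one for all sufficiently large $\rho_R$.

In case (ii), choose $i$ with $h\beta K_{ii}>2$; by Lemma~\ref{lem:Lambda}, such an agent exists if $h>4/(\beta\Lambda)$. Choose $x^\sharp\in\Sigma$ with $x_i^\sharp\ne0$. Take the program whose first matrix has $i$-th block $\beta I$ and all other blocks zero, followed by $m$ zero matrices. While agent $i$ has Hessian $\beta I$, identity \eqref{eq:identity} shows that an update changes $\dn x^2$ in conditional expectation by
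\[
\Delta(x):=h\beta(h\beta K_{ii}-2)\norm{x_i}^2\ge0.
\]
At all other events the estimate does not move. Considering the first two events gives $\E\dn{\Phi x^\sharp}^2\ge1+p_Rq_ip_U\Delta(x^\sharp)$. The same argument applies conditionally on the schedule, which determines $\mathcal I$. Since $\mathbb P(\mathcal I)\to1$ as $m\to\infty$, the lower limit of the gain is at least $1+p_Rq_ip_U\Delta(x^\sharp)>1$.

From now on, $p_U\in(0,1)$ is fixed.

\emph{Step 2: programs reproduce the mean dynamics.}
Let $H\succeq0$ be block diagonal. For large $N$, take the program made of $N$ copies of $H/(hp_UN)$ followed by $m=\lceil\sqrt N\rceil$ zeros. We claim that $\mathbb P(\mathcal I)\to1$ and $\Phi\to e^{-\Lbf H}$ in probability as $N\to\infty$.

Let $Z_t:=p_U^{-1}\Qbf^{ij}H$ if the $t$-th event is an update along $(i,j)$, and $Z_t:=0$ otherwise. These matrices are i.i.d.\ and bounded, with mean $\Lbf H$. Put $\Psi:=(I-Z_N/N)\cdots(I-Z_1/N)$. Then $\E\Psi\to e^{-\Lbf H}$, and
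\[
\E[\Psi\otimes\Psi]=\Big(I-\frac{\Lbf H\otimes I+I\otimes\Lbf H}N+O(N^{-2})\Big)^N
\]
tends to $e^{-\Lbf H}\otimes e^{-\Lbf H}$. Hence $\Psi\to e^{-\Lbf H}$ in mean square.

With probability tending to one, every agent is replaced during the first $m$ events and again during the last $m$. In that case $\mathcal I$ occurs, and the $t$-th factor of $\Phi$ is $I-Z_t/N$ for $m<t\le N$. All factors of $\Phi$ and $\Psi$ are $I+O(1/N)$, so $\Phi-\Psi=O(m/N)$. This proves the claim.

\emph{Step 3: every $x\in\Sigma$ has a program with $G(x)>1$.}
By Lemma~\ref{lem:steer} and the continuity of $G^\sharp$, some point $x'=e^{-\Lbf H^J}\cdots e^{-\Lbf H^1}x$ satisfies $G^\sharp(x')>1$. Concatenate the programs of Step~2 for $H^1,\dots,H^J$, and then the program of Step~1. As $N\to\infty$, the last program starts from the idle state with probability tending to one, and from an estimate that tends to $x'$ in probability. Its events are independent of the earlier ones. By Fatou's lemma, the lower limit of the total gain at $x$ is at least $G^\sharp(x')>1$.

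\emph{Step 4: uniformity and strong convexity.}
Gains are continuous and $\Sigma$ is compact. There are therefore finitely many programs whose gains satisfy $\min_{x\in\Sigma}\max_lG_l(x)>1$. Appending zeros does not decrease a gain, so we may give these programs a common length $N$.

Now replace every Hessian $H$, including the initial zero Hessians, by $\alpha I+(1-\alpha/\beta)H$. All costs become admissible, and on $\mathcal I$ the system ends with all Hessians equal to $\alpha I$. The events $\mathcal I$ are unchanged, and the gains are polynomials in $(\alpha,x)$. Hence there are $\gamma>1$ and $\alpha_0\in(0,\beta)$ such that $\max_lG_l(x)\ge\gamma\dn x^2$ for all $x\in\Sao$ and all $\alpha\le\alpha_0$.

Start with all Hessians equal to $\alpha I$. At each time $jN$, as long as all previous programs have ended in their event $\mathcal I$, run the program with the largest gain at $x^{jN}$. Otherwise, give every newcomer the Hessian $\alpha I$. Let $\mathcal I_j$ be the event that the first $j$ programs all end in $\mathcal I$. By induction,
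\[
\E\dn{x^{jN}}^2\ge\E\big[1_{\mathcal I_j}\dn{x^{jN}}^2\big]\ge\gamma^j\dn{x^0}^2.
\]
This proves the theorem with $\kappa_0=\beta/\alpha_0$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}
Fix $z\in\Sab$ and let $y_i^k:=a_i(x_i^k-z_i)$, so that $\sum_iy_i^k=0$. We can write $f_i'(x_i)=\eta_i(x_i-z_i)+f_i'(z_i)$, with $\eta_i\in[\alpha,\beta]$ and $|f_i'(z_i)|\le\beta(|z_i|+c)$. Hence $y^{k+1}=P^ky^k+w^k$, where $\norm{w^k}_1\le\bar w$ for a constant $\bar w$.

At a replacement, $P^k=I$. At an update along $(i,j)$, the matrix $P^k$ transfers the fraction $h\eta_ia_j^2/(a_i^2+a_j^2)$ of $y_i$ to agent $j$, and symmetrically from $j$ to $i$. By hypothesis, these fractions lie in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Every $P^k$ is thus column stochastic, and does not increase the 1-norm.

Let $N=(n-1)|\Ecal|$. With a fixed positive probability, $N$ consecutive events are updates that run $n-1$ times through a fixed list of all edges. By connectivity, the product of the corresponding matrices then has all its entries at least $\epsilon^N$. Subtracting $\epsilon^N\mathbf 1\mathbf 1^\top$ shows that it contracts the 1-norm of zero-sum vectors by the factor $1-n\epsilon^N$, which is Dobrushin's classical argument. Therefore
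\[
\norm{y^{k+N}}_1\le Z\norm{y^k}_1+N\bar w,
\]
where $Z\in[0,1]$ is independent of $y^k$ and $\E Z^2<1$. Minkowski's inequality gives $\sup_k\E\norm{y^k}_1^2<\infty$. Finally, the minimizers are bounded, since $\norm{x^{*,k}-z}\le\norm{\nabla f^k(z)}/\alpha$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use at most two coordinates, and put the cost $\frac\alpha2\norm\cdot^2$ on the others. We construct costs $f^0$ and an \emph{attack}, that is, a rule for $N$ events that produces a large error when started from $x^0=x^{*,0}$. The costs assigned during an attack depend only on the schedule.

One attack suffices for the following reason. Alternate attacks with recovery phases, in which every newcomer $i$ receives $f_i^0$. As the length of a recovery phase grows, all costs are restored with probability tending to one, and the estimate tends to $x^0$ in probability by Proposition~\ref{prop:contract}. The expected error at the end of an attack is nonnegative and continuous in its starting point. With sufficiently long recovery phases, the upper limit of the expected error is thus at least the expected error of one attack.

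\begin{lemma}\label{lem:count}
Let $\theta>0$, $m_0\in\{1,\dots,n\}$ and $N=\lceil\theta/(4p_U\mu)\rceil$. Among $N$ events, let $T$ be the number of updates, $\Wcal$ the set of replaced agents, and $m:=\min\{|\Wcal|,m_0\}$. Then
\[
\E\big[m\,1_{\{\mu T\le\theta\}}\big]\ge\tfrac14\min\{m_0,\theta\nu/4\}.
\]
\end{lemma}
\begin{proof}
When the running value of $m$ is $l<m_0$, it increases at the next event with probability $p_R(1-l/n)\ge p_R(1-l/m_0)$. Hence
\[
\E m\ge m_0\big(1-e^{-Np_R/m_0}\big)\ge\tfrac12\min\{m_0,Np_R\},
\]
and $Np_R\ge\theta\nu/4$. If $N=1$, then $m>0$ implies $T=0$, and the result follows. If $N\ge2$, then $\E[\mu T]\le2(N-1)p_U\mu\le\theta/2$, so $\mathbb P(\mu T\le\theta)\ge1/2$. Both $\E[m|T]$ and $1_{\{\mu T\le\theta\}}$ are nonincreasing functions of $T$. They are therefore nonnegatively correlated, which concludes the proof.
\end{proof}

\emph{Case 1: $\kappa\ge64n$.}
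We adapt the tilted quadratics of \cite[Sec.~III]{hendrickx2020} to the slowest mode of the network. Let $L_pv=\lambda_2v$ with $\norm v=1$, so that $\sum_iv_i=0$. Write $x_i=(\sigma_i,y_i)$, let $\vartheta:=2\sqrt{n/\kappa}\le1/4$, and set
\[
f_i^0(\sigma_i,y_i):=\tfrac\beta4(\sigma_i+c-\vartheta v_iy_i)^2+\alpha y_i^2.
\]
The minimizer of this cost is $(-c,0)$. Its Hessian has determinant $\alpha\beta$ and trace at most $\frac{17}{32}\beta+2\alpha\le\alpha+\beta$, so the cost is admissible. The point
\[
\sigma_i^0=\tfrac c2(nv_i^2-1),\qquad y_i^0=\tfrac c4\sqrt{n\kappa}\,v_i
\]
is feasible, and every local gradient there equals $(\beta c/4,0)$. It is thus the minimizer $x^0$, and $f^0(x^0)=\beta nc^2/8$.

The attack gives the first replaced agent, say $j$, the cost $\alpha((\sigma_j+c)^2+y_j^2)$. Later newcomers keep the costs of their predecessors. Let $f$ be the resulting global cost and $x^*=(\sigma^*,y^*)$ its minimizer. The feasible point with $y=0$, $\sigma_j=(n-1)c$ and $\sigma_i=-c$ for $i\ne j$ has cost $\alpha n^2c^2$. Since $f(x)\ge\alpha\norm y^2$, we get $\norm{y^*}\le nc\le c\sqrt{n\kappa}/8$, and therefore
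\[
\dn{x^0-x^*}^2\ge\frac{\ip v{y^0-y^*}^2}{\lambda_2}\ge\frac{n\kappa c^2}{64\lambda_2}.
\]
Moreover, $0\le\sigma_j^0+c\le nc$ gives $f(x^0)\le\beta nc^2/8+\alpha n^2c^2\le\beta nc^2/4$.

The estimate stays at $x^0$ until the first replacement. Afterwards no update increases $f$, since smoothness gives $f(x^+)\le f(x)-h(1-h\beta/2)\norm{\Qbf^{ij}\nabla f(x)}^2$. As $f$ is a nonnegative quadratic, every later estimate satisfies
\[
\ip{\nabla f(x)}{x-x^*}=2\big(f(x)-f(x^*)\big)\le\beta nc^2/2.
\]
Condition on the schedule. By \eqref{eq:identity}, each update reduces the mean-square error by at most $h\beta nc^2=\mu n\kappa c^2/\lambda_2$. If the schedule contains a replacement and $\mu T\le1/128$, the final mean-square error is thus at least $n\kappa c^2/(128\lambda_2)$. Lemma~\ref{lem:count} with $m_0=1$ and $\theta=1/128$ gives
\[
\E\dn{x^N-x^{*,N}}^2\ge\frac{n\kappa c^2}{512\lambda_2}\min\Big\{1,\frac\nu{512}\Big\},
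\]
which is at least a universal multiple of \eqref{eq:order}.

\emph{Case 2: $\kappa<64n$.}
We use a single coordinate. Let $\kappa':=\min\{\kappa,n-1\}$ and $m_0:=\lfloor n/(\kappa'+1)\rfloor\ge1$. Then $\kappa'+1\ge\kappa/64$ and $m_0\ge n/(2(\kappa'+1))$. Take $f_i^0(x_i)=\frac{\alpha\kappa'}2(x_i+c)^2$, for which $x^0=0$. The attack gives the cost $\frac\alpha2(x_i-c)^2$ to the first $m_0$ distinct agents that are replaced, and changes nothing else.

Condition on a schedule in which $m\le m_0$ costs are changed and $\mu T\le\theta:=\lambda_2/(16\lambda_n)$. Put $B:=m(\kappa'+1)^2c^2$. Each change shifts one local gradient at the origin by $\alpha(\kappa'+1)c$. By Proposition~\ref{prop:anchor}(a), the origin is a $B$-anchor throughout the attack. Hence \eqref{eq:drift} bounds the conditional expectation of $\dn{x^N}^2$ by $\mu TB/\lambda_2\le B/(16\lambda_n)$.

On the other hand, equating the marginal costs shows that each changed agent has
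\[
x_i^{*,N}=\frac{(\kappa'+1)c}{1+\kappa'm/(n-m)}\ge\frac{(\kappa'+1)c}2,
\]
since $\kappa'm\le n-m$. By \eqref{eq:equiv}, $\dn{x^{*,N}}^2\ge B/(4\lambda_n)$. By Minkowski's inequality, the conditional mean-square error is then at least $B/(16\lambda_n)$. Lemma~\ref{lem:count} now yields
\[
\E\dn{x^N-x^{*,N}}^2\ge\frac{(\kappa'+1)^2c^2}{64\lambda_n}\min\Big\{m_0,\frac{\lambda_2\nu}{64\lambda_n}\Big\}.
\]
This is at least a universal multiple of $\omega c^2\min\{n\kappa,\nu\kappa^2\}/\lambda_2$, and hence of $\omega\Gamma$.\hfill$\square$

\end{document}
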